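# LIMITS TO THE CHOICE OF A THRESHOLD BY GOODNESS OF FIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rules which choose the threshold for a generalised Pareto fit by minimising a goodness-of-fit distance. The tail is assumed to satisfy $1-F(x)=Ax^{-\alpha}\{1+O(x^{-\beta})\}$, so that with $r=\beta/\alpha$ the best rate for estimating $\alpha$ is $n^{-r/(1+2r)}$. For the maximum-likelihood, Pickands and Hill fits, we show that no distance has a worst-case rate faster than $n^{-r/(2+2r)}$, apart from logarithms. A distance here is any functional of the probability-plot residual which is monotone in its local size and does not involve the number of exceedances; ties go to the lower threshold. The Kolmogorov, Cramér–von Mises and Anderson–Darling distances are included, with arbitrary power weights. We construct a distance, depending on $r$, which attains the bound up to logarithms. For the Kolmogorov distance we also show that a single distribution can cause the loss of a power of $n$ at all large sample sizes if and only if $r<\frac12$. The worst such exponent is then $8r/(3+2r)^2$.

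*Key words and phrases.* Generalised Pareto distribution, threshold selection, minimum distance, regular variation, rates of convergence.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F$, and let $\bar F=1-F$ satisfy

$$\bar F(x)=Ax^{-\alpha}\{1+O(x^{-\beta})\},\qquad x\to\infty. \tag{1.1}$$

The threshold method estimates $\gamma=1/\alpha$, and with it the tail, by fitting a generalised Pareto distribution (GPD) to the $N$ largest observations. Smith (1987) developed its asymptotic theory for $N$, or the threshold, specified in advance. With $r=\beta/\alpha$, taking $N$ of order $n^{2r/(1+2r)}$ gives an error of order $n^{-r/(1+2r)}$. By Hall and Welsh (1984), no estimator does uniformly better.

In practice $N$ has to be chosen from the data. Pickands (1975) minimised the Kolmogorov distance between the observed and fitted distributions of the excesses. The same rule, with Hill's (1975) estimator, is the widely used method of Clauset, Shalizi and Newman (2009). In his final section, Smith suggested on heuristic grounds that minimising a goodness-of-fit statistic would give an $N$ of the optimal order, up to a random factor. If so, his rates would extend to a fully automatic procedure. We ask how far such an extension is possible under (1.1), which is his remainder condition SR1 with a power remainder. There are two problems.

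**PROBLEM 1.** *The choice of distance.* Drees, Janßen, Resnick and Wang (2020) analysed the Kolmogorov rule for tails which are exactly Pareto beyond a fixed point. They found a loss of efficiency by a constant factor, and remarked that the rule also fails to minimise mean-squared error under a second-order condition. Voitalov, van der Hoorn, van der Hofstad and Krioukov (2019) found in simulations that it can set the threshold too low. Bhattacharya, Chen, van der Hofstad and Zwart (2020) proved consistency and asked about other distances, suggesting that the Anderson–Darling distance might be better suited to power laws. Many further proposals are reviewed by Belzile and Davison (2026). Does any distance give the optimal rate?

**PROBLEM 2.** *The persistence of a loss.* A worst-case bound allows the unfavourable distribution to change with $n$, whereas the statistician faces a single $F$. Can Pickands' rule miss the optimal rate for one $F$ at every large sample size?

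Our main result is that the answer to Problem 1 is no, and that the best exponent available to a distance is exactly

$$\frac{r}{2+2r}\qquad\text{in place of}\qquad \frac{r}{1+2r}.$$

When $r=1$, for example, $n^{-1/3}$ becomes $n^{-1/4}$. The lower bound (Theorem 3.1) holds for the distances and fits defined in Section 2, and the distance may be designed with knowledge of $n$, $\alpha$ and $\beta$. Theorem 4.1 gives a matching upper bound, apart from logarithms. The loss is not the price of ignorance of $r$: Carpentier and Kim (2015) attain $(n/\log\log n)^{-r/(1+2r)}$ without knowing $r$, by a method of a different kind.

The exponent has a simple explanation. Suppose the Pareto index changes by $\delta\asymp p^r$ at tail probability $p$, as (1.1) permits. Seen from a low threshold, the change resembles the sampling noise of $(p\delta^2)^{-1}$ observations. A threshold above the change retains only about $np$ observations. If $np$ is the smaller number, the wrong model fits better than the right one at every level of the probability plot. The borderline $np^2\delta^2=1$ gives $\delta\asymp n^{-r/(2+2r)}$.

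The answer to Problem 2 changes at $r=\frac12$ (Theorem 5.1). Below this value there is a distribution for which the rule takes too many exceedances, by a power of $n$, at all large $n$. For $r\ge\frac12$, every distribution in our class has a subsequence of sample sizes along which the optimal exponent is reached.

Section 2 contains definitions and preliminary estimates. Sections 3 and 4 deal with Problem 1, Section 5 with Problem 2, and Section 6 with the scope of the results. The Appendix verifies our condition on the fit for three standard methods.

## 2. Fits, distances and preliminary estimates

Fix $\alpha,\beta,K>0$. Let $\mathcal H$ be the class of continuous $F$ with $F(1)=0$ and

$$|x^\alpha\bar F(x)/A-1|\le Kx^{-\beta},\qquad x\ge1,$$

for some $A\in[\frac12,2]$. Then $\bar F(x)\asymp x^{-\alpha}$ on $[1,\infty)$, uniformly over $\mathcal H$. We write $L=\log n$ and $\tau(t)=\min(t,1-t)$. Positive constants $c,C$ may change from line to line and depend only on $\alpha,\beta,K$ and the fit. "With high probability" means with probability tending to 1, uniformly over $\mathcal H$.

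### 2.1. Fits

Let $Z_1>\dots>Z_n$ be the order statistics. For $3\le N<n$ put $u=Z_{N+1}$ and, for $z\ge1$,

$$S_N(z)=N^{-1}\#\{i:X_i>uz\},\qquad T_u(z)=\bar F(uz)/\bar F(u).$$

On this scale the GPD tail with parameter $\vartheta=(\sigma,\xi)$ is

$$g_\vartheta(z)=\{1+\xi(z-1)/\sigma\}_+^{-1/\xi},$$

with the usual limit at $\xi=0$. Smith's shape parameter is $k=-\xi$. The value $\vartheta_0=(\gamma,\gamma)$ gives $z^{-\alpha}$. Since $\log g_\vartheta(z)=-\int_1^z\{\sigma+\xi(y-1)\}^{-1}dy$, we have, for parameters near $\vartheta_0$,

$$|\log g_\vartheta(z)-\log g_{\vartheta'}(z)|\le C|\vartheta-\vartheta'|\log z,\qquad g_\vartheta(z)\le Cz^{-\alpha/2}. \tag{2.1}$$

A *fit* is an estimator $\hat\vartheta_N=(\hat\sigma_N,\hat\xi_N)$ computed from $S_N$. It takes values in a set $\Theta$ which is either the whole parameter space or the Pareto line $\{\sigma=\xi>0\}$. Put

$$\|f\|=\sup_{z\ge1}|f(z)|+\int_1^\infty|f(z)|\,dz/z .$$

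We call the fit *stable* if there are $\eta,C>0$ such that

$$|\hat\vartheta_N-\vartheta|\le C\|S_N-g_\vartheta\|$$

whenever $\vartheta\in\Theta$, $|\vartheta-\vartheta_0|\le\eta$ and $\|S_N-g_\vartheta\|\le\eta$. The Appendix shows that the maximum-likelihood, Pickands and Hill fits are stable.

### 2.2. Distances

Write $g_N$ for the fitted tail. The residual of the probability plot is

$$R_N(t)=S_N(g_N^{-1}(t))-t,\qquad 0<t<1.$$

By a *block* we mean an interval $(2^{-j-1},2^{-j}]$, $j\ge1$, or its reflection about $\frac12$. On a block $I$ we have $|I|\le\tau\le2|I|$. Let $\operatorname{av}_I$ denote the average over $I$.

**DEFINITION.** A *distance* with constant $c_*>0$ is a $[0,\infty]$-valued functional $d$ such that $d(f)\le d(g)$ whenever, on each block $I$, at least one of the following holds:

(i) $|f|\le|g|$ throughout $I$;

(ii) $\sup_I|f|\le c_*\operatorname{av}_I|g|$.

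No continuity, convexity or homogeneity is required. Let $1\le q\le\infty$, and let $w$ be a positive weight with $c_*\sup_Iw\le\inf_Iw$ on every block, such as $t^a(1-t)^b$ for any real $a,b$. By Hölder's inequality, either (i) or (ii) implies $\|wf\|_{L^q(I)}\le\|wg\|_{L^q(I)}$. So every nondecreasing function of these block norms is a distance. In particular, the Kolmogorov, Cramér–von Mises and Anderson–Darling distances qualify, as do their versions with power weights.

Given a fit and a distance, put $D_N=d(R_N)$ and $D^*=\min_ND_N$. Let $\hat N$ be the largest minimiser, and let

$$\hat\gamma=\hat\xi_{\hat N}.$$

The convention about ties is used only in Section 3. Restricting $N+1$ to multiples of 4, as Pickands did, affects none of the arguments.

### 2.3. Sampling bounds

Write $\bar F(Z_i)=\Gamma_i/\Gamma_{n+1}$, where $\Gamma_i=E_1+\dots+E_i$ and the $E_i$ are independent standard exponentials. For each $N\le n$, the variables $V_i=\Gamma_i/\Gamma_{N+1}$, $i\le N$, are uniform order statistics. Let $U_N(s)=N^{-1}\#\{i\le N:V_i<s\}$. Then $S_N=U_N\circ T_u$, and $U_n$ corresponds to the whole sample.

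Apply Bernstein's inequality on a grid of mesh $1/n$ and interpolate by monotonicity. With high probability we get $\bar F(Z_1)\ge n^{-2}$ and

$$|U_N(s)-s|\le C\{(\tau(s)L/N)^{1/2}+L/N\}\quad\text{for all }N,\ s. \tag{2.2}$$

We work on this event unless otherwise stated. Uniformly in $N\ge L^3$, it gives $n\bar F(Z_{N+1})/N\to1$ and $\|S_N-T_u\|\le C(L/N)^{1/2}$. For the second bound, integrate (2.2) over the range $T_u\ge n^{-2}$, on which $\log z\le CL$; beyond that range $S_N=0$. For a stable fit and $N\ge L^3$ it follows that

$$|\hat\vartheta_N-\vartheta|+\sup|R_N|\le C\{\|T_u-g_\vartheta\|+(L/N)^{1/2}\}, \tag{2.3}$$

provided $\vartheta\in\Theta$ is near $\vartheta_0$ and the right side is small. For large $u$ we have $\|T_u-g_{\vartheta_0}\|\le Cu^{-\beta}$.

Our examples all have the form

$$\bar F(x)=\exp\Big[-\int_1^x\{\alpha+e(y)\}\frac{dy}{y}\Big],\qquad 0\le e(y)\le c_0y^{-\beta}, \tag{2.4}$$

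with $e$ nonincreasing and $c_0=\beta\min(K,1)/2$. Such an $F$ belongs to $\mathcal H$ and has a decreasing density. If $e=\delta$ on $[u,x')$, then

$$0\le T_u(z)-z^{-\alpha-\delta}\le\delta z^{-\alpha}\log^+(uz/x'),$$

and so

$$\|T_u-z^{-\alpha-\delta}\|\le C\delta(u/x')^\alpha. \tag{2.5}$$

### 2.4. Recovering the shape from three points

This subsection is needed only in Sections 4 and 5 and in one remark. It uses a variant of the identity behind Pickands' estimator. For $a_0>a_1>a_2>0$, let $\kappa(a_0,a_1,a_2)$ be the solution $\xi$ of

$$\int_{a_2}^{a_1}s^{-\xi-1}ds=2\int_{a_1}^{a_0}s^{-\xi-1}ds .$$

The ratio of the two integrals increases from 0 to $\infty$ in $\xi$, with positive logarithmic derivative. Hence $\kappa$ is well defined and smooth. It is homogeneous of degree 0, and $\partial\kappa/\partial a_0>0$. The derivative of $g_\vartheta^{-1}(s)$ is $-\sigma s^{-\xi-1}$, so

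$$\kappa(g_\vartheta(z),g_\vartheta(2z),g_\vartheta(4z))=\xi\quad\text{whenever } z\ge1,\ g_\vartheta(4z)>0. \tag{2.6}$$

Let $p_j=\bar F(2^j)$ and $\kappa_j=\kappa(p_j,p_{j+1},p_{j+2})$, and let $\hat p_j,\hat\kappa_j$ be their empirical versions. Fix $j_0$ large enough that $p_{j_0}\le\frac14$ and the ratios $p_{j+1}/p_j$, $j\ge j_0$, are close to $2^{-\alpha}$. For $j\ge j_0$ we have

$$|\kappa_j-\gamma|\le Cp_j^r. \tag{2.7}$$

Also, a small relative perturbation $\varepsilon$ of $(p_j,p_{j+1},p_{j+2})$ changes $\kappa$ by at most $C\varepsilon$.

Define

$$\Omega_N(t)=\sup\{|g_N(z)/S_N(z)-1|:S_N(z)\ge t\}.$$

Suppose that $j\ge j_0$, $2^j\ge u$, $np_j\ge L^2$ and $S_N(2^{j+2}/u)\ge t$, and that $\Omega_N(t)$ is small. Then (2.2) and (2.6) give

$$|\hat\xi_N-\kappa_j|\le C\{\Omega_N(t)+(L/np_j)^{1/2}\}. \tag{2.8}$$

Let $j(N)$ be the least $j\ge j_0$ with $2^j\ge Z_{N+1}$. For $N\ge L^3$ we have $np_{j(N)}\asymp N$. Thus (2.8) applies to $j(N)$ and $j(N)+1$ with $t$ a positive constant.

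The next lemma says that a small number of exceedances is unlikely to be fitted very well.

**LEMMA 2.1.** *There are $t_0,C>0$ such that, for every $F\in\mathcal H$, every fit, and all $M,\varepsilon>0$,*

$$P\{\Omega_N(t_0)\le\varepsilon\text{ for some }N\le M\}\le C\varepsilon M^{1/2}.$$

**PROOF.** By summing over dyadic ranges, it is enough to treat $M\le N\le2M$ with $M\le n$. We may suppose that $\varepsilon$ is small. We may also suppose $\varepsilon\ge1/(4M)$, because $g_N$ is continuous and $S_N$ jumps by $1/N$.

Let $j\ge j_0$ be least with $np_j\le M/2$, so that $np_j\asymp M$. By Chebyshev's inequality, outside an event of probability $C/M\le C\varepsilon$, each of $\hat p_j,\dots,\hat p_{j+3}$ is within a small fixed relative error of its mean. Then $2^j\ge Z_{N+1}$ and $S_N(2^{j+3}/u)\ge t_0$ for a constant $t_0\le\frac12$. If $\Omega_N(t_0)\le\varepsilon$, two applications of (2.6) give $|\hat\kappa_j-\hat\kappa_{j+1}|\le C\varepsilon$.

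Condition on $\hat p_{j+1},\hat p_{j+2},\hat p_{j+3}$. Since $\partial\kappa/\partial a_0>0$, the last inequality confines $n(\hat p_j-\hat p_{j+1})$ to an interval of length $C\varepsilon M$. This count is conditionally binomial with variance at least $cM$. The probability is therefore at most $C(\varepsilon M+1)M^{-1/2}\le C\varepsilon M^{1/2}$. □

## 3. A lower bound for all distances

Our principal result is the following.

**THEOREM 3.1.** *Fix a stable fit and $c_*>0$. There are $F_n\in\mathcal H$ and $c>0$ such that, for all large $n$, the following holds with probability at least $\frac15$ under $F_n$. For every distance with constant $c_*$,*

$$\gamma-\hat\gamma\ge c\,(n\log^8n)^{-r/(2+2r)}.$$

**REMARK.** One event serves for all the distances. The distance may therefore depend on $n$, on $\alpha$ and $\beta$, or even on the data, provided that the same functional is applied at every $N$. Adding a penalty which decreases with $N$ does not help either, as the proof will show.

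We use two Pareto pieces, a familiar device in lower bounds for the tail index; see, for example, Carpentier and Kim (2015). What has to be shown is that the lowest threshold beats all the high ones on every block simultaneously.

**PROOF OF THEOREM 3.1.** Put

$$x_0=(nL^8)^{1/(2\alpha+2\beta)},\qquad \delta=c_0x_0^{-\beta}.$$

Define $F_n$ by (2.4), with $e=\delta$ on $[1,x_0)$ and $e=0$ thereafter. Let $p=\bar F_n(x_0)$. Then $p\sim x_0^{-\alpha}$ and

$$\delta\asymp(nL^8)^{-r/(2+2r)},\qquad \delta p\,n^{1/2}\asymp L^{-4}. \tag{3.1}$$

Let $\vartheta'$ be the parameter of $z^{-\alpha-\delta}$. Let $M=\Lambda np$, where the constant $\Lambda$ is chosen in the first of the following three lemmas.

**LEMMA 3.2.** *If $\Lambda$ is large enough, then with high probability $\gamma-\hat\xi_N\ge c\delta$ for all $N>M$.*

**PROOF.** For these $N$ we have $\bar F_n(u)\ge\Lambda p/2$. Thus $u\le x_0$ and $(u/x_0)^\alpha\le C/\Lambda$. By (2.3) and (2.5),

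$$|\hat\xi_N-(\alpha+\delta)^{-1}|\le C\delta/\Lambda+C(L/M)^{1/2}.$$

The last term is $o(\delta)$, because $\delta^2M\asymp p^{-1}L^{-8}$. Finally, $\gamma-(\alpha+\delta)^{-1}\sim\delta/\alpha^2$. □

**LEMMA 3.3.** *With high probability the following holds for every $N$, every block $I$, and every GPD which might be fitted. If $|I|\le1/(4N)$, then $|R_N|\ge\tau$ on $I$. If $|I|>1/(4N)$, then*

$$\operatorname{av}_I|R_N|\ge cL^{-5/2}(|I|/N)^{1/2}. \tag{3.2}$$

**PROOF.** Since $S_N$ takes values in $N^{-1}\mathbb Z$, we have $|R_N(t)|\ge\operatorname{dist}(t,N^{-1}\mathbb Z)$. This proves the first assertion. It also gives

$$\operatorname{av}_I|R_N|\ge c/N\quad\text{when } |I|>1/(4N), \tag{3.3}$$

which implies (3.2) if $N|I|\le BL$, for any constant $B$. Suppose from now on that $N|I|>BL$, with $B$ large. With high probability, $\Gamma_{N+1}\asymp N$ for all such $N$, and $\max_{i\le n+1}E_i\le2L$.

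Put $Q(t)=T_u(g_N^{-1}(t))$ and $V(t)=V_{\lceil Nt\rceil}$. Exactly $N\{t+R_N(t)\}$ of the $V_i$ lie below $Q(t)$, and all their spacings are at most $CL/N$. Hence $|Q-V|\le CL(|R_N|+1/N)$. By (3.3),

$$\operatorname{av}_I|Q-V|\le CL\operatorname{av}_I|R_N|. \tag{3.4}$$

Next we examine the shape of $Q$. Let $y(t)=g_N^{-1}(t)=1+\sigma(t^{-\xi}-1)/\xi$, where $(\sigma,\xi)$ is the fitted parameter. Where $T_u(z)$ is proportional to $z^{-a}$, the derivative $Q''$ has the sign of

$$(a+1)\sigma t^{-\xi}-(\xi+1)y(t).$$

This is affine in $t^{-\xi}$, or in $\log t$ if $\xi=0$, so it changes sign at most once. As $T_u$ has at most two pieces, at most three points separate intervals on which $Q$ is convex or concave. Thus $Q$ is convex or concave on at least one of the four quarters of $I$.

In each quarter fix $\lceil B'L\rceil$ disjoint groups of $3h$ consecutive cells $((i-1)/N,i/N]$, where $h\asymp N|I|/L$. For any constant $B'$ this is possible if $B$ is large enough. Given a group, let $\Delta(f)$ be the second difference of the averages of $f$ over its three thirds. If the group begins after cell $b$, then

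$$h\Gamma_{N+1}\Delta(V)=\sum_{i=1}^h(\Gamma_{b+i}-2\Gamma_{b+h+i}+\Gamma_{b+2h+i})=\sum_{k=2}^{3h}w_kE_{b+k}.$$

Here $w_{3h+2-k}=-w_k$, and $w_k=1-k$ for $k\le h+1$. The sum is therefore symmetrically distributed, with variance at least $h^3/3$. Its fourth moment is at most a constant times its squared variance. By the Paley–Zygmund inequality it exceeds $ch^{3/2}$ with probability at least $c$, and likewise for its negative.

Different groups give independent sums, and there are $O(nL)$ combinations of $N$ and a quarter. If $B'$ is large, then with high probability every quarter contains a group with $\Delta(V)\ge ch^{1/2}/N$ and a group with $\Delta(V)\le-ch^{1/2}/N$. This event does not involve the fit.

On a quarter where $Q$ is convex or concave, $\Delta(Q)$ has the same sign for all groups. Some group therefore has $|\Delta(V-Q)|\ge ch^{1/2}/N$. Since $|\Delta(f)|\le2(N/h)\int_I|f|$, we obtain

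$$\operatorname{av}_I|Q-V|\ge\frac{ch^{3/2}}{N^2|I|}\ge cL^{-3/2}(|I|/N)^{1/2}.$$

With (3.4) this proves (3.2). □

**LEMMA 3.4.** *With probability at least $0.21-o(1)$, we have $|R_{n-1}|\le\tau$ on $(0,1)$ and*

$$|R_{n-1}(t)|\le CL\,\delta\{p\,\tau(t)\}^{1/2}\quad\text{whenever }\tau(t)\ge1/(4M). \tag{3.5}$$

**PROOF.** Take $N=n-1$, and put $\varepsilon=(L/n)^{1/2}$. By (2.3), (2.5) and (3.1), $|\hat\vartheta_N-\vartheta'|\le C\varepsilon$. For $z\ge1$, let $s=T_u(z)$ and $t=g_N(z)$ be the true and fitted tail probabilities. By (2.1),

$$|\log(t/s)|\le C\varepsilon\log z+\delta\log^+(uz/x_0).$$

The last term vanishes for $s>2p$. Also $\log z\le CL\,\tau(s)/s$ for $s\ge n^{-2}$. Hence

$$|t-s|\le CL\,\tau(s)\big(\varepsilon+\delta\,1\{s\le2p\}\big),\qquad s\ge n^{-2}. \tag{3.6}$$

In particular, $t/s\to1$ and $(1-t)/(1-s)\to1$ uniformly on this range.

Now $R_N(t)=U_N(s)-t$. If $\tau(t)\ge1/(4M)$, then $s\ge n^{-2}$, and (2.2) and (3.6) give

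$$|R_N(t)|\le C\{L\varepsilon\,\tau(t)^{1/2}+L/n+L\delta(p\,\tau(t))^{1/2}\}.$$

By (3.1), $\delta p^{1/2}\asymp(np)^{-1/2}L^{-4}$, and $p$ is of the order of a negative power of $n$, up to logarithms. So the third term dominates, which proves (3.5).

For the first assertion we use the Poisson form of Daniels' (1945) identity,

$$P\{\Gamma_i\ge i/\lambda\text{ for all }i\ge1\}=1-1/\lambda,\qquad\lambda>1.$$

Apply it with $\lambda=1.85$ to the partial sums $\Gamma_i$ and to the reversed sums $\Gamma_n-\Gamma_{n-i}$, for $i\le N/2$. These two families are independent, and $(1-1/1.85)^2>0.21$. Moreover $\Gamma_n/N\to1$ in probability, and (2.2) deals with $i>N/2$. Thus, with probability at least $0.21-o(1)$,

$$V_i\ge\frac{i}{1.9N},\qquad 1-V_{N+1-i}\ge\frac{i}{1.9N},\qquad i\le N.$$

By (3.6), the fitted values $g_N(Z_i/u)$ satisfy the same inequalities with 2 in place of 1.9. It follows that $0\le t+R_N(t)\le2t$ and $0\le1-t-R_N(t)\le2(1-t)$. That is, $|R_N|\le\tau$. □

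We can now finish the proof of the theorem. For large $n$, the conclusions of the three lemmas hold together with probability at least $\frac15$. Let $N\le M$, and let $I$ be a block. If $|I|\le1/(4N)$, then $|R_{n-1}|\le\tau\le|R_N|$ on $I$, which is alternative (i) of the definition. Otherwise (3.1), (3.2) and (3.5) give

$$\frac{\sup_I|R_{n-1}|}{\operatorname{av}_I|R_N|}\le CL^{7/2}\delta(pM)^{1/2}\le CL^{-1/2}.$$

For large $n$ this is alternative (ii).

Hence $D_{n-1}\le D_N$ for all $N\le M$, whatever the distance. So $\hat N>M$, and Lemma 3.2 completes the proof. □

**REMARK.** The bound passes to Smith's tail estimator $(\hat N/n)\,g_{\hat N}(x/u)$. On the event just described $u\le x_0$, and $F_n$ is exactly Pareto beyond $x_0$. By (2.6), for every $x\ge x_0$ the relative error of the estimator is at least $c\delta$ at one of the points $x,2x,4x$.

## 4. A distance which attains the bound

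The construction of Section 3 suggests measuring relative error, but capping its contribution at depth $t$ by $t^r$. Define

$$d_r(f)=\sup_{j\ge0}\ \min\Big\{2^j\sup_{2^{-j-1}<t\le2^{-j}}|f(t)|,\ \ 2^{-jr}\Big\},$$

where $t$ ranges over $(0,1)$. This is a nondecreasing function of the suprema over blocks, so it is a distance with $c_*=1$.

**THEOREM 4.1.** *For the distance $d_r$ and any stable fit, there is $C$ such that*

$$\sup_{F\in\mathcal H}P\{|\hat\gamma-\gamma|>Cn^{-r/(2+2r)}\log^2n\}\to0 .$$

**PROOF.** Put $p=n^{-1/(2+2r)}$ and $\delta=p^r$, so that $np^2=\delta^{-2}$.

We first bound $D^*$ by trying $N=\lceil np\rceil$. Then $u^{-\beta}\asymp\delta$, and (2.3) gives $|\hat\vartheta_N-\vartheta_0|\le C\delta$. If $t=g_N(z)\ge p$, then $T_u(z)=t\{1+O(\delta L)\}$ by (2.1). Since $Nt\ge\delta^{-2}$, (2.2) gives $|R_N(t)|\le C\delta Lt$. The terms of $d_r$ with $2^{-j-1}<p$ are at most $(2p)^r$. Thus, with high probability,

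$$D^*\le\varepsilon:=C\delta L.$$

Now let $N$ be any index with $D_N\le\varepsilon$. Then $|R_N(t)|\le2\varepsilon t$ for $t>\varepsilon^{1/r}$. Taking $t=2\varepsilon^{1/r}$ and using monotonicity, we see that $S_N(z)\ge4\varepsilon^{1/r}$ implies $g_N(z)\ge2\varepsilon^{1/r}$. Hence

$$\Omega_N(4\varepsilon^{1/r})\le4\varepsilon. \tag{4.1}$$

By Lemma 2.1, it follows that $\hat N\ge\varepsilon^{-2}/L$ with high probability.

Let $J$ be the largest index with $p_{J+2}\ge8\varepsilon^{1/r}$, and put $j=\max\{J,j(\hat N)\}$. If $j=J$, then $S_{\hat N}(2^{j+2}/u)\ge\hat p_{J+2}\ge4\varepsilon^{1/r}$. If $j=j(\hat N)$, this quantity is bounded below by a constant. In both cases

$$p_j^r\le C\varepsilon,\qquad np_j\ge c\min(\hat N,n\varepsilon^{1/r})\ge c\varepsilon^{-2}/L.$$

Combining (2.7), (2.8) and (4.1) gives $|\hat\gamma-\gamma|\le C\varepsilon L$. □

## 5. The Kolmogorov distance and a fixed distribution

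In this section $D_N=\sup|R_N|$, so that $\Omega_N(t)\le D_N/t$. Define

$$\theta_0=\frac r{1+2r},\qquad 
\theta_*=\begin{cases}8r/(3+2r)^2,&r<\frac12,\\ \theta_0,&r\ge\frac12.\end{cases}$$

Since $(3+2r)^2-8(1+2r)=(1-2r)^2$, we have $\theta_*<\theta_0$ exactly when $r<\frac12$.

**THEOREM 5.1.** *Use the Kolmogorov distance and any stable fit.*

(a) *If $r<\frac12$, there is $F\in\mathcal H$, of the form (2.4), such that for every $\theta>\theta_*$*

$$P\{\gamma-\hat\gamma>n^{-\theta}\}\to1 .$$

(b) *For every $r>0$, every $F\in\mathcal H$ and every $\theta<\theta_*$,*

$$\liminf_{n\to\infty}P\{|\hat\gamma-\gamma|>n^{-\theta}\}=0 .$$

**REMARK.** The distribution in (a) has a decreasing density, and its local index $xF'(x)/\bar F(x)$ decreases to $\alpha$. The proof also shows that $\hat N$ exceeds $n^{2\theta_0}$ by a power of $n$, with probability tending to 1. The fixed choice $N=\lceil n^{2\theta_0}\rceil$ has error $n^{-\theta_0+o(1)}$ or less for the same distribution, by (2.3).

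Some estimates are common to both parts. Taking $N=\lceil n^{2\theta_0}\rceil$ in (2.3) gives $D^*\le Cn^{-\theta_0}L^{1/2}$. Lemma 2.1 and (2.8) then show that, with high probability,

$$\hat N\ge n^{2\theta_0}L^{-2},\qquad |\hat\gamma-\kappa_j|\le Cn^{-\theta_0}L^{3/2}\quad\text{for } j=j(\hat N),\ j(\hat N)+1. \tag{5.1}$$

**PROOF OF (a).** Let $\omega=4/(3+2r)$, so that $1<\omega<\frac43$. Choose integers $0=k_1<k_2<\cdots$ with $k_{i+1}\ge k_i+2$ and $k_{i+1}/k_i\to\omega$, and put $x_i=2^{k_i}$. In (2.4) take

$$e=\delta_i:=c_0x_{i+1}^{-\beta}\quad\text{on }[x_i,x_{i+1}).$$

Put $q_i=\bar F(x_i)$ and $\ell_i=-\log q_i$. Then $\delta_i\asymp q_{i+1}^r$ and $\ell_{i+1}/\ell_i\to\omega$. Let

$$n_i=q_i^2\big/\big(i\,q_{i+1}^{3+2r}\big).$$

Thus $\log n_i\sim2\ell_i$, and $n_i$ is eventually increasing. Given a large $n$, choose $i$ with $n_{i-1}<n\le n_i$. Since $r\omega^2/2=\theta_*$ and $\omega^2<2$,

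$$\delta_i\ge n^{-\theta_*-o(1)},\qquad nq_{i+1}\ge n^c. \tag{5.2}$$

For $N=\lfloor nq_i/2\rfloor$, the threshold lies in $[x_i,Cx_i]$. By (2.3) and (2.5), with high probability,

$$D^*\le C\{q_{i+1}^{1+r}/q_i+(L/nq_i)^{1/2}\}=o\{(nq_{i+1})^{-1/2}\}.$$

At most $Cnq_{i+1}$ observations exceed $x_{i+1}/4$. By Lemma 2.1, the selected threshold is therefore at most $x_{i+1}/4$ with high probability. Hence $j(\hat N)\le k_{i+1}-2$ and $\hat N\ge cnq_{i+1}$.

For one of $j=j(\hat N)$ and $j=j(\hat N)+1$, the interval $[2^j,2^{j+2}]$ lies in a single piece $[x_{i'},x_{i'+1}]$ with $i'\le i$. For that $j$,

$$\kappa_j=(\alpha+\delta_{i'})^{-1}\le\gamma-c\delta_i .$$

Now (a) follows from (5.1), (5.2) and $\theta_*<\theta_0$. □

For (b) we first replace the rule by a deterministic one. For $y\ge1$ define

$$A_y(u,\vartheta)=\sup_z|T_u(z)-g_\vartheta(z)|+\{y\bar F(u)\}^{-1/2},\qquad 
\Psi(y)=\inf_{u\ge1,\ \vartheta\in\Theta}A_y(u,\vartheta).$$

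The function $\Psi$ is nonincreasing and $y^{1/2}\Psi(y)$ is nondecreasing. Also

$$y^{-1/2}\le\Psi(y)\le Cy^{-\theta_0},$$

where the upper bound comes from $\vartheta=\vartheta_0$ and $u\asymp y^{1/(\alpha+2\beta)}$.

**LEMMA 5.2.** *With probability tending to 1, $A_n(Z_{\hat N+1},\hat\vartheta_{\hat N})\le L^5\Psi(n)$.*

**PROOF.** Lemma 2.1, applied to each dyadic $M$, shows that with high probability $D_N\ge N^{-1/2}L^{-2}$ for all $N$. By (2.2) and (5.1), the left side is then at most $CL^{5/2}D^*$. It remains to show that $D^*\le CL^2\Psi(n)$.

Choose $(v,\vartheta)$ with $A_n(v,\vartheta)\le2\Psi(n)$, and take $N=\lfloor n\bar F(v)/L\rfloor$. Then $N\ge c\Psi(n)^{-2}/L$, and $u=Z_{N+1}$ satisfies $\bar F(u)\sim\bar F(v)/L$. In particular $u>v$ and $u\to\infty$.

Conditioning $g_\vartheta$ on exceeding $u/v$, and rescaling, gives a tail $g_{\vartheta'}$ with $\vartheta'\in\Theta$ and

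$$\sup|T_u-g_{\vartheta'}|\le CL\Psi(n).$$

Since $T_u\to g_{\vartheta_0}$ uniformly, and two quantiles determine a GPD continuously, $\vartheta'\to\vartheta_0$. Both tails are then at most $Cz^{-\alpha/2}$, so $\|T_u-g_{\vartheta'}\|\le CL^2\Psi(n)$. Now apply (2.3). □

**PROOF OF (b).** Suppose the assertion fails for some $F$ and some $\theta\in(0,\theta_*)$. By Lemma 5.2, for every large $n$ there are nonrandom $u_n$ and $\vartheta_n=(\sigma_n,\xi_n)\in\Theta$ with

$$A_n(u_n,\vartheta_n)\le L^5\Psi(n),\qquad|\xi_n-\gamma|>n^{-\theta}. \tag{5.3}$$

We derive a contradiction in three steps.

*Step 1: passage to exponents.* By the Arzelà–Ascoli theorem, there is a sequence $\lambda\to\infty$ along which

$$-\lambda^{-1}\log\Psi(e^{\lambda t})\to\mu(t),\qquad t>0.$$

Both $\mu(t)$ and $a(t):=t-2\mu(t)$ are continuous and nondecreasing, and $\theta_0t\le\mu(t)\le t/2$. Therefore

$$0\le w(t):=a(t)/\mu(t)\le1/r. \tag{5.4}$$

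Call $t$ *active* if $\mu(t')<\mu(t)$ for all $t'<t$. The first time that $\mu$ reaches any positive level is active. Write $u(t)$ and $\xi(t)$ for $u_n$ and $\xi_n$ at $n=\lceil e^{\lambda t}\rceil$, and put $\ell(t)=-\log\bar F(u(t))$.

By (5.3), $\ell(t)\le\lambda\{a(t)+o(1)\}$. If $t$ is active, this is an asymptotic equality. Indeed, for $t'<t$,

$$e^{-\lambda\{\mu(t')+o(1)\}}=\Psi(e^{\lambda t'})\le e^{-\lambda\{\mu(t)+o(1)\}}+e^{\{\ell(t)-\lambda t'\}/2}.$$

The first term on the right is negligible, so $\ell(t)\ge\lambda\{a(t')+o(1)\}$, and we may let $t'\uparrow t$.

For $b>0$, write $\kappa[b]$ for $\kappa_j$ with $j=\lceil\lambda b/(\alpha\log2)\rceil$, so that $p_j\asymp e^{-\lambda b}$. If $t$ is active, the GPD tail in (5.3) approximates $\bar F$ above $u(t)$ with absolute error at most $e^{-\lambda\{a(t)+\mu(t)+o(1)\}}$. By (2.6) and (2.7), for $a(t)<b<a(t)+\mu(t)$,

$$|\xi(t)-\kappa[b]|\le e^{-\lambda\{a(t)+\mu(t)-b+o(1)\}},\qquad|\kappa[b]-\gamma|\le Ce^{-\lambda rb}. \tag{5.5}$$

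*Step 2: propagation of the error.* Fix an active $t_1$ and put $m=\theta t_1$. Then $m<\mu(t_1)$, and $|\xi(t_1)-\gamma|\ge ce^{-\lambda m}$. Say that active points $t_1\le t<\tilde t$ are *linked* if

$$a(\tilde t)<a(t)+\mu(t)-m .$$

In that case take $b$ strictly between the two sides, and apply (5.5) at both points. This gives $|\xi(t)-\xi(\tilde t)|=o(e^{-\lambda m})$.

Let $\mathcal R$ consist of $t_1$ and all points reached from it by finitely many links. For each $t\in\mathcal R$ we have $|\xi(t)-\gamma|\ge ce^{-\lambda m}$ for large $\lambda$. This forces

$$a(t)+\mu(t)\le(1+1/r)m,\qquad t\in\mathcal R. \tag{5.6}$$

Otherwise we could take $\max\{a(t),m/r\}<b<a(t)+\mu(t)-m$, and (5.5) would give $|\xi(t)-\gamma|=o(e^{-\lambda m})$.

Since $a(t)+\mu(t)\ge t/2$, the set $\mathcal R$ is bounded. Let $t_2=\sup\mathcal R$, and let $t_3$ be the last point at which $\mu$ equals $\mu(t_2)$. There are active points $\tilde t>t_3$ arbitrarily close to $t_3$, and none is linked to a point of $\mathcal R$. By continuity,

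$$a(t_3)\ge a(t_2)+\mu(t_2)-m. \tag{5.7}$$

Put $w=w(t_1)$, $v=\mu(t_2)/\mu(t_1)$ and $E=m/\mu(t_1)=\theta(w+2)$. As $a(t_2)\ge a(t_1)$, (5.6) and (5.7) yield

$$v\ge1,\qquad w+v\le(1+1/r)E,\qquad w(t_3)\ge(w+v-E)/v. \tag{5.8}$$

*Step 3: the ratio $w$ must keep increasing.* We claim that $(w+v-E)/v>w$ whenever $0\le w\le1/r$ and the first two inequalities of (5.8) hold. Suppose instead that $w+v-E\le vw$.

If $w\le1$, then $E\ge w+v(1-w)\ge1$. So $\theta\ge1/(w+2)\ge\theta_0$, which is false.

If $w>1$, then

$$w-E\le v(w-1)\le(w-1)\{(1+1/r)E-w\},$$

which rearranges to $rw^2\le E\{(1+r)w-1\}$. With $z=1/w\ge r$, this reads

$$r/\theta\le(1+2z)(1+r-z).$$

The quadratic has its maximum at $z=(1+2r)/4$. Its maximum over $z\ge r$ is therefore $(3+2r)^2/8$ if $r<\frac12$, and $1+2r$ otherwise. In either case $\theta\ge\theta_*$, which is again false. This proves the claim.

The admissible pairs $(w,v)$ form a compact set. Hence $w(t_3)\ge w(t_1)+2\eta$, for some $\eta>0$ not depending on $t_1$. An active point close to $t_3$ then has $w$ at least $w(t_1)+\eta$. Repeating the argument from that point eventually contradicts (5.4). □

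## 6. Concluding remarks

Under (1.1), the rates which Smith obtained for prescribed thresholds cannot be kept uniformly by minimising a goodness-of-fit distance. Theorems 3.1 and 4.1 determine the exponent that can be kept. The obstruction is that a distance ranks residuals by their size, without regard to the size expected from $N$ observations. Procedures which compare a discrepancy with its sampling error, such as those of Drees and Kaufmann (1998) and Carpentier and Kim (2015), fall outside our definition. So do rules based on $p$-values.

Three limitations should be noted. First, the distribution in Theorem 3.1 depends on $n$; our results for a fixed distribution concern only the Kolmogorov distance. Second, we have used an $O$-bound on the remainder. Our examples do not contradict Smith's suggestion under his stronger condition SR2, which prescribes the form of the remainder. Third, we have treated only Pareto-type tails. We have also not tried to find the correct powers of $\log n$ in Theorems 3.1 and 4.1.

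## APPENDIX

**Stability of the three fits.** Let $\vartheta\in\Theta$ be near $\vartheta_0$, and suppose that $\varepsilon=\|S_N-g_\vartheta\|$ is small.

*Hill's fit.* Here $\Theta$ is the Pareto line and $\hat\xi_N=\int_1^\infty S_N(z)\,dz/z$. The same integral of $g_\vartheta$ equals $\xi$, so $|\hat\xi_N-\xi|\le\varepsilon$.

*Pickands' fit.* This is the GPD with $g_N(Z_{\lceil N/2\rceil}/u)=\frac12$ and $g_N(Z_{\lceil N/4\rceil}/u)=\frac14$. At these two points $g_\vartheta$ is within $\varepsilon$ of $\frac12$ and $\frac14$, respectively. The points are therefore within $C\varepsilon$ of the corresponding quantiles of $g_\vartheta$. The parameter is a smooth function of the two quantiles, so $|\hat\vartheta_N-\vartheta|\le C\varepsilon$.

*Maximum likelihood.* As in Smith (1987), we use a local maximum. To make the choice definite, take the one nearest to Pickands' estimate in the coordinates $(\log\sigma,\xi)$. If there is no nearest one, take Pickands' estimate itself.

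For $(\sigma',\xi')$ near $\vartheta_0$, integration by parts gives the mean log likelihood of the scaled excesses as

$$-\log\sigma'-(1+\xi')\int_1^\infty\frac{S_N(z)}{\sigma'+\xi'(z-1)}\,dz .$$

The kernel and its first two derivatives in the parameters are $O(1/z)$. Replacing $S_N$ by $g_\vartheta$ therefore changes the gradient and the Hessian by $O(\varepsilon)$, uniformly near $\vartheta_0$.

After this replacement, the gradient vanishes at $\vartheta$, and the Hessian there is minus the Fisher information, which is nonsingular. Hence the log likelihood is uniformly strictly concave on a fixed ball about $\vartheta_0$. It has exactly one local maximum in that ball, and this lies within $C\varepsilon$ of $\vartheta$. Pickands' estimate is also within $C\varepsilon$ of $\vartheta$, so this maximum is the one selected.
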